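\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[in]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label={(\roman*)}}
\numberwithin{equation}{section}

\let\epsilon\varepsilon
\newcommand{\rn}{\bm}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\DS}{DS}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{High-arity Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
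  Classical boosting improves learners and sample compression schemes by reweighting the sample, an operation that destroys
  the product structure of high-arity learning. We prove a boosting theorem for non-partite $k$-PAC learning with countably
  many labels. A class that can be learned, or approximately compressed, with error below $k!/(2k^k)$ can be learned and
  compressed with any error $\epsilon$ using polynomially many points in $1/\epsilon$. This happens exactly when a high-arity
  Daniely--Shalev-Shwartz dimension $d$ is finite. The threshold is sharp, and the optimal degree of the polynomial is
  $\Theta_k(d^{k-1})$. For learning hypergraphs without loops, the worst-case degree does not grow with $d$: it is $1$ for
  $k=2$, it is $2$ for $k=3$, and in general it lies between $3^{\lfloor(k-1)/3\rfloor}$ and $(k-1)!$.
\end{abstract}

\section{Introduction}

Suppose that, whatever the distribution of the data, we can guess a hidden function $F\in\cH$ a little better than by tossing
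a coin. Can we then guess it almost perfectly? In classical PAC learning the answer is yes, by the boosting
theorem~\cite{Sch90,Fre95}.

Boosting is also what leads from learning to sample compression. David--Moran--Yehudayoff~\cite{DMY16} use it to turn a
learner into a compression scheme of polylogarithmic size, and hence to turn any non-trivial scheme into a very small one.
The argument works for any number of labels. This matters because, with infinitely many labels, a learnable class need not
satisfy uniform convergence~\cite{DSBS15}.

In (non-partite) high-arity learning, a hypothesis is a function $F\colon X^k\to Y$, and the learner sees the labels of all
$k$-tuples formed from $m$ independent points of $X$. The following works lead to our question.
\begin{itemize}
\item Coregliano--Malliaris~\cite{CM24,CM25} introduced this model under the name $k$-PAC learning. For finite $Y$, they
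  showed that a class is learnable if and only if its slices, obtained by fixing $k-1$ coordinates, have bounded Natarajan
  dimension.
\item For $k=1$ and infinite $Y$, Brukhim--Carmon--Dinur--Moran--Yehudayoff~\cite{BCD22} characterized learnability by the
  Daniely--Shalev-Shwartz ($\DS$) dimension~\cite{DS14}, and Pabbaraju~\cite{Pab26} proved that the optimal error is
  $\Theta(\DS/m)$. The paper~\cite{CM24} asks for a ``$\DS_k$-dimension'' that characterizes $k$-PAC learning for infinite
  $Y$.
\item Coregliano--Opich~\cite{CO26} defined high-arity sample compression and proved that it implies $k$-PAC learnability.
  They also explained why the boosting argument of~\cite{DMY16} does not lift. In its minimax game the spoiler may play any
  distribution on tuples, whereas the learner only handles product distributions and, in the non-partite setting, only powers
  $\mu^k$.
\end{itemize}
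For infinite $Y$, one cannot avoid this obstacle by treating each slice as a classical problem. The label of one tuple may
carry information on many others, and a learnable class can have slices of unbounded dimension.

In this work, we show that boosting is possible nonetheless, and we determine its price. We define a dimension $\DS_k$
(Definition~\ref{def:box}) and prove that a class with a learner, or a non-trivial approximate compression scheme, of error
below $k!/(2k^k)$ has finite $\DS_k$ dimension. Conversely, a class of dimension $d\geq 1$ can be learned and compressed with
error $\epsilon$ using $(1/\epsilon)^{O_k(d^{k-1})}$ points (Theorem~\ref{thm:main}). This answers the question
of~\cite{CM24} for non-partite, non-agnostic learning over countable spaces. Both the threshold and the order $d^{k-1}$ of the
exponent are optimal (Theorem~\ref{thm:sharp}), so the classical rate $1/m$ does not survive in any arity $k\geq 2$.

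The examples behind the last statement use loops, that is, labels of tuples with repeated entries. For classes without loops
there is a second boosting theorem: every learnable class can be learned from $\widetilde{O}(\epsilon^{-(k-1)!})$ points. Slow
rates still occur. The exponent $2$ is optimal for $k=3$, and the optimal exponent grows at least exponentially with $k$
(Theorem~\ref{thm:loopless}).

The proof of Theorem~\ref{thm:main} does not reweight tuples. We let the adversary choose a random hypothesis, and we compare
the true labels with a second set of labels drawn from the learner's posterior. If the two sets differ on many tuples, then by
a theorem of Erd\H{o}s they differ on a whole box. Exchanging true and resampled labels does not move this box, so no learner
beats a coin on it. An entropy argument justifies the exchange, even though the labels themselves may have unbounded entropy.

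\subsection{Other related work}

Uniform convergence in high-arity goes back to Livni--Mansour~\cite{LM19}. Our entropy arguments follow the pinning method of
Montanari~\cite{Mon08} and Raghavendra--Tan~\cite{RT12}. Lemma~\ref{lem:chain} is modeled on the Aldous--Hoover
representation~\cite{Ald81}, for which finitary decompositions were given by Dodos--Tyros--Valettas~\cite{DTV21}. The passage
from guessing a deleted label to learning is the leave-one-out argument of~\cite{HLW94}. Lemma~\ref{lem:recursion} uses the
minimax argument of~\cite{DMY16} with a spoiler restricted to large sets, as in Nisan's proof of the hard-core
lemma~\cite{Imp95}. Labels that disclose part of the hypothesis appear in~\cite{DSBS15}, and the count of new points in
Theorem~\ref{thm:loopless} is in the spirit of the inference dimension of~\cite{KLMZ17}.

\subsection{General notation}

Throughout, $k\geq 2$ is fixed, $\tau_k\df k!/(2k^k)$, and $\cH$ is a non-empty family of functions $X^k\to Y$. The sets $X$
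and $Y$ are countable, so that no question of measurability arises. We write $[n]\df\{1,\ldots,n\}$, $(V)_k$ for the set of
injections $[k]\to V$, $S_k\df([k])_k$, and $(n)_k$ for the falling factorial. For $x\in X^V$ and a map $\alpha$ into $V$, we
put $x_\alpha\df x\circ\alpha$. Entropy $\HH$ and mutual information $\II$ are measured in bits.

\section{General setting}

This section treats arbitrary classes. We first recall the definitions of~\cite{CM24,CO26}, specialized to the $0/1$-loss.

\begin{definition}[Learning and compression]\leavevmode
  \begin{enumerate}[label={\arabic*.}]
  \item For $F\colon X^k\to Y$, a finite set $V$ and $x\in X^V$, define $F^*(x)\in Y^{(V)_k}$ by $F^*(x)_\alpha\df
    F(x_\alpha)$. The entries of $x$ need not be distinct. For $x\in X^k$, the element $F^*(x)\in Y^{S_k}$ lists the labels
    of all orderings of $x$.
  \item For a probability measure $\mu$ on $X$, the \emph{total loss} of $H\colon X^k\to Y$ is
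    \[
      L_{\mu,F}(H)\df\PP_{\rn{x}\sim\mu^k}[H^*(\rn{x})\neq F^*(\rn{x})]
      \leq k!\cdot\PP_{\rn{x}\sim\mu^k}[H(\rn{x})\neq F(\rn{x})].
    \]
    We call $F$ \emph{realizable} for $\mu$ if $\inf_{H\in\cH}L_{\mu,F}(H)=0$. In that case, on each finite subset of the
    support of $\mu$, the function $F$ agrees with a member of $\cH$.
  \item A \emph{learner} is a map $\cA$ from labeled samples to functions $X^k\to Y$. The \emph{learning curve} of $\cH$ is
    the non-increasing function
    \[
      \epsilon_\cH(m)\df\inf_\cA\,\sup_{\mu,F}\,\EE_{\rn{x}\sim\mu^m}\bigl[L_{\mu,F}\bigl(\cA(\rn{x},F^*(\rn{x}))\bigr)\bigr],
    \]
    where $F$ is realizable for $\mu$. By Markov's Inequality, $\cH$ is (improperly) \emph{$k$-PAC learnable} if and only if
    $\epsilon_\cH(m)\to 0$.
  \item A \emph{selection scheme} $\cS$ picks, from each labeled sample of size $m$, an injection $\sigma\colon[s_m]\to[m]$
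    and a header in $[h_m]$. It then reconstructs a function $X^k\to Y$ from $m$, the header and the labeled subsample indexed
    by $\sigma$. Its \emph{error} $\epsilon^\cS_m$ is the supremum, over the samples $(x,H^*(x))$ with $x\in X^m$ and
    $H\in\cH$, of the proportion of $k$-subsets of $[m]$ that have a wrongly reconstructed ordering (it is $0$ if $m<k$). We
    put $\cost_m\df\ln h_m+s_m\ln m$ and call $\cS$ \emph{non-trivial} if $\cost_m=o(m)$.
  \end{enumerate}
\end{definition}

The compression schemes of~\cite{CO26} are the selection schemes of error $0$, and their approximate compression schemes are
those of small error. We now define the obstruction to learning. Informally, it is a finite family of hypotheses in which the
label of a tuple can be changed without changing any label disjoint from that tuple.

\begin{definition}[Pseudo-boxes]\label{def:box}\leavevmode
  \begin{enumerate}[label={\arabic*.}]
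  \item A \emph{box of side $n$} is a subset of $[k]\times\NN$ with $n$ elements in each \emph{part} $\{i\}\times\NN$. A
    \emph{transversal} is a box of side $1$. We also view it as a $k$-tuple, ordered by parts.
  \item A \emph{pseudo-box} of side $n$ consists of a box $V$ of side $n$, a tuple $x\in X^V$, a non-empty finite family
    $(H_w)_{w\in W}$ in $\cH$ (repetitions allowed), and a matching $M_K$ on $W$ for each transversal $K\subseteq V$, such
    that every $\{w,w'\}\in M_K$ satisfies
    \[
      H_w(x_K)\neq H_{w'}(x_K)
      \qquad\text{and}\qquad
      H_w^*(x|_{V\setminus K})=H_{w'}^*(x|_{V\setminus K}).
    \]
    Its \emph{density} is the average of $2\lvert M_K\rvert/\lvert W\rvert$ over $K$.
  \item Let $\theta_\cH(n)$ be the supremum of the densities of pseudo-boxes of side $n$. Restricting to a random sub-box
    shows that $\theta_\cH$ is non-increasing. We put
    \[
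      \DS_k(\cH)\df\sup\bigl(\{0\}\cup\{n\geq 1\mid\theta_\cH(n)>1/2\}\bigr).
    \]
  \end{enumerate}
\end{definition}

For $k=1$, a pseudo-cube in the sense of~\cite{BCD22} becomes a pseudo-box of density $1$ once each member is listed twice.
The choice of $1/2$ does not affect finiteness: we will see that $\theta_\cH$ is either constantly $1$ or tends to $0$.

Our first lemma translates between learning and approximate compression. It is a quantitative form of the equivalence sketched
in~\cite[\S4.2]{CO26}.

\begin{lemma}\label{lem:translate}\leavevmode
  \begin{enumerate}
  \item For every selection scheme $\cS$ and $m\geq 2k$, we have
    $\epsilon_\cH(m)\leq\epsilon^\cS_m+4k\sqrt{(\cost_m+\ln m)/m}$.
  \item If $s\geq k$ and $\epsilon_\cH(s)<\epsilon/4$, then some selection scheme has $h_m=1$, $s_m\leq s^2$ and
    $\epsilon^\cS_m\leq\epsilon$ for every $m$.
  \end{enumerate}
\end{lemma}

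\begin{proof}
  For (i) we may assume $s_m\leq m/2$, as otherwise the bound exceeds $1$. Fix an injection and a header, and let $u>0$.
  By~\cite[Lemma~3.3]{CO26}, the total loss of the reconstructed function exceeds its empirical loss by more than $ks_m/m+u$
  with probability at most $\exp(-u^2(m-s_m)/(2k^2))$. Take $u=2k\sqrt{(\cost_m+\ln m)/m}$. A union bound over the at most
  $e^{\cost_m}$ choices shows that compressing and then reconstructing has expected loss at most
  $\epsilon^\cS_m+ks_m/m+u+1/m$.

  For (ii), keep the whole sample if $m<s^2$. Otherwise, let $\mu$ be the empirical measure of the sample, and run a learner of
  expected loss at most $\epsilon/4$ on $s$ independent uniform indices. These are distinct with probability at least $1/2$,
  so some injection gives total loss at most $\epsilon/2$. Since $k$ uniform indices are also distinct with probability at
  least $1/2$, the error is at most $\epsilon$.
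\end{proof}

The next two lemmas show that dense pseudo-boxes prevent learning, and that their absence gives a weak predictor on boxes.

\begin{lemma}\label{lem:obstruction}
  For every $m$, we have $\epsilon_\cH(m)\geq\tau_k\cdot\lim_{n\to\infty}\theta_\cH(n)$.
\end{lemma}

\begin{proof}
  Take a pseudo-box of side $n$ and density $\theta$. Let $\mu$ be the image under $x$ of the uniform measure on $V$, and let
  the target be $H_{\rn{w}}$ with $\rn{w}$ uniform in $W$. Generate the sample and the test tuple by drawing elements of $V$.
  With probability $k!/k^k$, the test elements enumerate a transversal $K$, which is then uniformly distributed. With
  probability at least $1-(m^2+km)/(kn)$, the sample elements are distinct and avoid $K$. In that case the two ends of an edge
  of $M_K$ produce the same labeled sample, so the learner is wrong at $x_K$ for at least one of them. Hence the expected loss
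  is at least $\tau_k\theta(1-(m^2+km)/(kn))$. Now let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:weak}
  Let $T$ be a box of side $t$, let $x\in X^T$ and $\chi\colon Y\to\{-1,1\}$, and let $\cH_0\subseteq\cH$ be finite. There are
  functions $\phi_K\colon Y^{(T\setminus K)_k}\to[-1,1]$, one for each transversal $K\subseteq T$, such that
  \[
    \sum_K\phi_K\bigl(H^*(x|_{T\setminus K})\bigr)\cdot\chi\bigl(H(x_K)\bigr)\geq\bigl(1-\theta_\cH(t)\bigr)\cdot t^k
    \qquad(H\in\cH_0).
  \]
\end{lemma}

\begin{proof}
  By the Minimax Theorem, it suffices to achieve the inequality in expectation for each distribution on $\cH_0$. By
  continuity, we may assume that the distribution is uniform on a finite family $(H_w)_{w\in W}$. For each $K$, group the
  indices $w$ according to $H_w^*(x|_{T\setminus K})$. Within each group, match as many pairs as possible with opposite signs
  $\chi(H_w(x_K))$, and let $\phi_K$ be a majority sign. The expectation of the $K$th term is then the proportion of unmatched
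  indices. The matchings form a pseudo-box, so their density is at most $\theta_\cH(t)$.
\end{proof}

We turn to boosting. For the next three lemmas, fix $t$ with $\theta\df\theta_\cH(t)<1$ and an integer $N\geq\max\{t,2\}$. Let
$z(N)$ be the largest proportion of the transversals of a box of side $N$ that a family can contain without containing all
transversals of a sub-box of side $t$. Erd\H{o}s's box theorem~\cite{Erd64} states that $z(N)=O_{k,t}(N^{-1/t^{k-1}})$. Put
\[
  \zeta\df 2\sqrt{z(N)+\frac{2}{(1-\theta)N}},\qquad n\df N^{3k+2},
\]
and let $V$ be a box of side $n^{(k+2)^k}+2$. All boxes below are subsets of $V$.

Fix also $x\in X^V$, a map $\chi\colon Y\to\{-1,1\}$, and a random $\rn{F}\in\cH$ that takes finitely many values. Let
$\rn{\iota}$ be a uniformly random permutation of the whole set $V$, independent of $\rn{F}$, and let $\rn{x}\df
x\circ\rn{\iota}$. For $U\subseteq V$ and a transversal $K$, put
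\[
  \rn{\Lambda}_U\df\rn{F}^*(\rn{x}|_U),\qquad\rn{b}_K\df\chi\bigl(\rn{F}(\rn{x}_K)\bigr).
\]
\emph{All entropies and conditional laws below are also conditioned on $\rn{\iota}$.} Composing $\rn{\iota}$ with a fixed
permutation changes neither its law nor the $\sigma$-algebra it generates. Hence these entropies do not change when elements
of $V$ are renamed within their parts. We refer to this as \emph{symmetry}.

For a non-empty subset $O$ of a transversal and a set $U$ disjoint from $O$, define the \emph{view}
\[
  \cV(O,U)\df\bigl(\rn{\Lambda}_U,\ (\rn{b}_K\mid K\subseteq O\cup U,\ O\not\subseteq K)\bigr).
\]
It shows all labels inside $U$, and the signs of the transversals that use only part of $O$. Enlarging $U$ only adds
information. The first step is to predict a sign from such a view.

\begin{lemma}\label{lem:swap}
  Let $K$ be a transversal, let $\varnothing\neq O\subseteq K$, and let $S$ be a box of side $n$ disjoint from $K$. Then
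  $\HH\bigl(\rn{b}_K\mid\cV(O,S\cup(K\setminus O))\bigr)\leq\zeta$.
\end{lemma}

\begin{proof}
  Let $J$ be the set of parts that meet $O$. Take a box $\Gamma$ of side $N$, and let $\Gamma^-$ consist of its elements in the
  parts outside $J$. Call $P\subseteq\Gamma\setminus\Gamma^-$ a \emph{cell} if it has exactly one element in each part in $J$.
  Every transversal of $\Gamma$ contains exactly one cell. For a cell $P$, let
  \[
    \rn{B}_P\df(\rn{b}_Q\mid Q\text{ a transversal},\ P\subseteq Q\subseteq\Gamma).
  \]
  This is a vector of at most $N^{k-1}$ signs.

  We first find a view at which $\rn{B}_P$ has stabilized. Let $R\df N^{3k+1}$, and let $S_0\subseteq\cdots\subseteq S_R$ be
  boxes disjoint from $\Gamma$, where $S_r$ has side $rN$. The function
  $f(r)\df\HH(\rn{B}_P\mid\cV(P,\Gamma^-\cup S_r))$ does not depend on $P$, is non-increasing, and takes values in
  $[0,N^{k-1}]$. Choose $r<R$ with $f(r)-f(r+1)\leq N^{-2k-2}$, and put
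  \[
    \cV_P\df\cV(P,\Gamma^-\cup S_r),\qquad\cV_P^+\df\cV(P,(\Gamma\setminus P)\cup S_r).
  \]
  The second view adds at most $N$ elements to each part, and $\rn{B}_P$ involves none of them. By symmetry,
  $\HH(\rn{B}_P\mid\cV_P^+)\geq f(r+1)$, so $\II(\rn{B}_P;\cV_P^+\mid\cV_P)\leq N^{-2k-2}$. By Pinsker's and Jensen's
  Inequalities,
  \begin{equation}\label{eq:tv}
    \EE\Bigl[d_{\mathrm{TV}}\bigl(\operatorname{Law}(\rn{B}_P\mid\cV_P^+),\operatorname{Law}(\rn{B}_P\mid\cV_P)\bigr)\Bigr]
    \leq N^{-k-1}.
  \end{equation}

  For each cell $P$, draw $\rn{B}'_P$ from $\operatorname{Law}(\rn{B}_P\mid\cV_P)$, using fresh independent randomness. This
  defines a second sign $\rn{b}'_Q$ for every transversal $Q\subseteq\Gamma$. Let $\rn{D}\df\{Q\mid\rn{b}_Q\neq\rn{b}'_Q\}$,
  and let $\rn{T}$ be the first box of side $t$, in a fixed order, all of whose transversals lie in $\rn{D}$. If there is none,
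  put $\rn{T}\df\varnothing$.

  For each box $T\subseteq\Gamma$ of side $t$, apply Lemma~\ref{lem:weak} to $\rn{x}|_T$ and the support of $\rn{F}$. This
  gives functions $\phi_{T,Q}$ that depend only on $\rn{\iota}$. Put
  \[
    \rn{\psi}_Q\df
    \begin{cases}
      \phi_{\rn{T},Q}(\rn{\Lambda}_{\rn{T}\setminus Q})\cdot\rn{b}_Q, & \text{if }Q\subseteq\rn{T},\\
      0, & \text{otherwise.}
    \end{cases}
  \]
  The inequality of Lemma~\ref{lem:weak} holds for every box and every value of $\rn{F}$. Therefore
  \begin{equation}\label{eq:edge}
    \sum_{Q}\EE[\rn{\psi}_Q]\geq(1-\theta)\cdot\PP[\rn{T}\neq\varnothing].
  \end{equation}

  We now bound each term on the left. Fix $Q$, let $P$ be its cell, and condition on $\rn{\iota}$, on $\cV_P^+$ and on all
  $\rn{B}'_{P'}$ with $P'\neq P$. The view $\cV_P^+$ determines $\cV_{P'}$ for every cell $P'$. So $\rn{B}_P$ and $\rn{B}'_P$
  are now independent, with the two laws in~\eqref{eq:tv}. The view $\cV_P^+$ also determines
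  $\rn{\Lambda}_{\Gamma\setminus Q}$ and every $\rn{B}_{P'}$ with $P'\neq P$. So $\rn{\psi}_Q$ is now a function of
  $(\rn{B}_P,\rn{B}'_P)$ with values in $[-1,1]$. This function is antisymmetric: exchanging its arguments preserves $\rn{D}$,
  hence $\rn{T}$, and it negates $\rn{b}_Q$ whenever $Q\in\rn{D}$. Its expectation would vanish if the two laws were equal,
  so~\eqref{eq:tv} gives $\EE[\rn{\psi}_Q]\leq 2N^{-k-1}$.

  By~\eqref{eq:edge}, we get $\PP[\rn{T}\neq\varnothing]\leq 2/((1-\theta)N)$. If $\rn{T}=\varnothing$, then
  $\lvert\rn{D}\rvert\leq z(N)N^k$. Hence some $Q$, with cell $P$ say, has
  $p\df\PP[\rn{b}_Q\neq\rn{b}'_Q]\leq\zeta^2/4$. The signs $\rn{b}_Q$ and $\rn{b}'_Q$ are independent given $\cV_P$, and the
  binary entropy of $p$ is at most $2\sqrt{p}$. Thus
  \[
    \HH(\rn{b}_Q\mid\cV_P)=\HH(\rn{b}_Q\mid\cV_P,\rn{b}'_Q)\leq\HH(\rn{b}_Q\cdot\rn{b}'_Q)\leq\zeta.
  \]
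  Since $(\Gamma^-\cup S_r)\setminus Q$ has at most $RN=n$ elements in each part, the lemma follows by symmetry.
\end{proof}

A view contains many signs that a learner cannot see. Predicting them one at a time would cost a union bound and a much worse
exponent. The next lemma removes all of them at the cost of a constant factor.

\begin{lemma}\label{lem:chain}
  For every transversal $K$, we have $\HH(\rn{b}_K\mid\rn{\Lambda}_{V\setminus K})\leq 2^{k+1}\zeta$.
\end{lemma}

\begin{proof}
  Let $S_k\subseteq\cdots\subseteq S_0$ be boxes disjoint from $K$, with sides $n=n_k\leq\cdots\leq n_0\leq n^{(k+2)^k}$ to be
  chosen later. Put $\rn{Z}_\varnothing\df\rn{\Lambda}_{S_0}$ and
  \[
    \rn{Z}_O\df(\rn{b}_Q\mid Q\text{ a transversal},\ O\subseteq Q\subseteq O\cup S_{\lvert O\rvert})
    \qquad(\varnothing\neq O\subseteq K).
  \]
  List the subsets of $K$ by non-decreasing size, and let $\rn{Z}_{<O}$ collect the variables that precede $\rn{Z}_O$. Since
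  $\rn{Z}_K=\rn{b}_K$, the chain rule gives
  \begin{equation}\label{eq:chain}
    \HH(\rn{b}_K\mid\rn{\Lambda}_{V\setminus K})\leq\HH(\rn{b}_K\mid\rn{Z}_\varnothing)
    =\sum_{\varnothing\neq O\subseteq K}\II(\rn{b}_K;\rn{Z}_O\mid\rn{Z}_{<O}).
  \end{equation}

  Fix $O$, let $j\df\lvert O\rvert$ and let $\cV\df\cV(O,S_k\cup(K\setminus O))$. By Lemma~\ref{lem:swap},
  \begin{equation}\label{eq:term}
    \II(\rn{b}_K;\rn{Z}_O\mid\rn{Z}_{<O})
    \leq\II(\rn{b}_K,\cV;\rn{Z}_O\mid\rn{Z}_{<O})
    \leq\zeta+\HH(\rn{Z}_O\mid\rn{Z}_{<O})-\HH(\rn{Z}_O\mid\rn{Z}_{<O},\cV).
  \end{equation}
  The quantity $\HH(\rn{Z}_O\mid(\rn{Z}_P)_{P\subsetneq O})$ makes sense for any nested boxes $S_j\subseteq\cdots\subseteq S_0$
  disjoint from $O$, and by symmetry it depends only on their sides. Call it $g_O(n_0,\ldots,n_j)$. It lies in $[0,n_j^k]$,
  and it is at least the first entropy on the right of~\eqref{eq:term}.

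  For the second entropy, extend $K\setminus O$ to a transversal $K^+$ disjoint from $O\cup S_0$. For $P\subsetneq O$, define
  $\rn{Z}_P^+$ like $\rn{Z}_P$, with $S_{\lvert P\rvert}\cup K^+$ in place of $S_{\lvert P\rvert}$. If a sign $\rn{b}_Q$ occurs
  in $\cV$ or in $\rn{Z}_{<O}$, then $P\df Q\cap O$ is a proper subset of $O$. As the boxes are nested, we also have
  $Q\subseteq P\cup S_{\lvert P\rvert}\cup K^+$, so $\rn{Z}_P^+$ determines $\rn{b}_Q$. The full labels that occur in $\cV$ or
  in $\rn{Z}_{<O}$ are determined by $\rn{Z}^+_\varnothing$. Hence
  \[
    \HH(\rn{Z}_O\mid\rn{Z}_{<O},\cV)\geq\HH\bigl(\rn{Z}_O\mid(\rn{Z}^+_P)_{P\subsetneq O}\bigr)
    =g_O(n_0+1,\ldots,n_{j-1}+1,n_j),
  \]
  and the term of $O$ in~\eqref{eq:chain} is at most
  \begin{equation}\label{eq:telescope}
    \zeta+g_O(n_0,\ldots,n_{j-1},n_j)-g_O(n_0+1,\ldots,n_{j-1}+1,n_j).
  \end{equation}

  We choose the sides at random. Let $m_j\df n^{(k+2)^{k-j}}$ and $n_{j-1}\df n_j+r_j$, where $r_1,\ldots,r_k$ are independent
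  and $r_j$ is uniform in $[m_j^{k+1}]$. By downward induction, $n_j\leq m_j$. Increasing $r_j$ by one increases each of
  $n_0,\ldots,n_{j-1}$ by one and does not affect $n_j$. So the difference in~\eqref{eq:telescope} telescopes when averaged
  over $r_j$, and its expectation is at most $m_j^k/m_j^{k+1}\leq 1/n\leq\zeta$. The left side of~\eqref{eq:chain} does not
  depend on the sides, so it is at most $2^k\cdot 2\zeta$.
\end{proof}

It remains to pass from signs to labels, and from random hypotheses to all hypotheses.

\begin{lemma}\label{lem:learner}
  Let $c_k\df 1/(2(3k+2)(k+2)^k)$. If $\theta_\cH(t)<1$, then $\epsilon_\cH(m)=O(m^{-c_k/t^{k-1}})$. The implied constant
  depends only on $k$, $t$ and a lower bound for $1-\theta_\cH(t)$.
\end{lemma}

\begin{proof}
  Fix a transversal $K$, and let $\rn{F}'$ be a conditionally independent copy of $\rn{F}$ given
  $(\rn{\iota},\rn{\Lambda}_{V\setminus K})$. The binary entropy of $p$ is at least $4p(1-p)$, so Lemma~\ref{lem:chain} gives
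  $\PP[\chi(\rn{F}(\rn{x}_K))\neq\chi(\rn{F}'(\rn{x}_K))]\leq 2^k\zeta$ for every $\chi$. A uniformly random $\chi$ separates
  two distinct labels with probability $1/2$. Hence
  \begin{equation}\label{eq:bayes}
    \PP[\rn{F}(\rn{x}_K)\neq\rn{F}'(\rn{x}_K)]\leq\delta\df 2^{k+1}\zeta.
  \end{equation}

  A \emph{guessing rule} assigns a sub-probability vector on $Y$ to each pair consisting of a tuple $\alpha\in(V)_k$ and a
  labeling of the tuples disjoint from $\alpha$. Its \emph{success} on $H$ is the average over $\alpha$ of the weight that it
  gives to $H(x_\alpha)$ when shown the labels of $H^*(x)$ disjoint from $\alpha$. Guessing rules form a compact convex set in
  the product topology, and success on $H$ is continuous and affine.

  The tuple $\rn{\iota}\circ K$ is uniform in $(V)_k$, and the conditional law of $\rn{F}'$ depends only on this tuple and on
  the labels of $\rn{F}^*(x)$ disjoint from it. So~\eqref{eq:bayes} says that, for every finitely supported distribution on
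  $\cH$, some rule has expected success at least $1-\delta$. By the Minimax Theorem, for every finite subset of $\cH$ some rule
  has success at least $1-\delta$ on all of its members. By compactness, some rule $g_x$ does so on all of $\cH$.

  Given a labeled sample of size $\lvert V\rvert-k$ and a test tuple, place the $\lvert V\rvert$ points on $V$ by a bijection.
  This gives some $x\in X^V$, with the test tuple in position $\alpha$, and we can apply $g_x$. Average the resulting vectors
  over all bijections, and output the label of weight above $1/2$, or a default label if there is none. For i.i.d.\ points and
  a uniform bijection, $\alpha$ is uniform and independent of $x$. So the true label has expected weight at least $1-\delta$,
  and the output is wrong with probability at most $2\delta$. Thus $\epsilon_\cH(\lvert V\rvert)\leq 2\cdot k!\cdot\delta$.

  Finally, $\delta=O(N^{-1/(2t^{k-1})})$ and $\lvert V\rvert=\Theta(N^{1/(2c_k)})$. Take the largest $N$ with
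  $\lvert V\rvert\leq m$.
\end{proof}

We can now prove the boosting theorem.

\begin{theorem}\label{thm:main}
  The following are equivalent.
  \begin{enumerate}
  \item $\DS_k(\cH)<\infty$.
  \item $\cH$ is $k$-PAC learnable.
  \item $\epsilon_\cH(m)<\tau_k$ for some $m$.
  \item Some non-trivial selection scheme $\cS$ has $\liminf_m\epsilon^\cS_m<\tau_k$.
  \item For every $\epsilon>0$, some selection scheme $\cS$ with $h_m=1$ and bounded $s_m$ has $\epsilon^\cS_m\leq\epsilon$ for
    every $m$.
  \end{enumerate}
  Moreover, if $\DS_k(\cH)<t$, then $\epsilon_\cH(m)=O_{k,t}(m^{-c_k/t^{k-1}})$, and in~(v) one can take
  $s_m=O_{k,t}(\epsilon^{-2t^{k-1}/c_k})$.
\end{theorem}

\begin{proof}
  If $\DS_k(\cH)<t$, then $\theta_\cH(t)\leq 1/2$. So Lemmas~\ref{lem:learner} and~\ref{lem:translate}(ii) give (ii), (v) and
  the stated bounds. Clearly (ii) implies (iii) and (v) implies (iv), and (iv) implies (iii) by Lemma~\ref{lem:translate}(i).

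  Assume (iii). By Lemma~\ref{lem:obstruction}, some $t$ has $\theta_\cH(t)<1$. Then $\epsilon_\cH(m)\to 0$ by
  Lemma~\ref{lem:learner}. A second use of Lemma~\ref{lem:obstruction} gives $\theta_\cH(n)\to 0$, which implies (i).
\end{proof}

All our examples of slow rates come from one construction, in which the hypothesis is a set of edges and each label discloses
a part of it.

\begin{definition}[Disclosure classes]
  Let $G$ be the edge set of an $r$-uniform hypergraph on $X$, where $r\leq k$. A \emph{disclosure rule} assigns to each $x\in
  X^k$ a finite set $R(x)\subseteq G$ such that:
  \begin{itemize}
  \item every edge in $R(x)$ contains an entry of $x$;
  \item if $x$ is injective, then every edge formed by entries of $x$ is in $R(x)$.
  \end{itemize}
  The class $\cH_R$ consists of the functions $F_E(x)\df E\cap R(x)$, for finite $E\subseteq G$. Its label set is the set of
  finite subsets of $G$.
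\end{definition}

\begin{lemma}\label{lem:disclosure}
  If for every large $n$ some $n$ vertices span $\Omega(n^{r-\gamma})$ edges of $G$, then
  $\epsilon_{\cH_R}(m)=\Omega(m^{-\gamma})$.
\end{lemma}

\begin{proof}
  Let $\mu$ be uniform on such a set with $n=2km$, and let $\rn{E}$ be a uniformly random set of the edges that it spans. With
  probability $\Omega(n^{-\gamma})$, the test tuple is injective and its first $r$ entries form an edge $e$. Its label then
  determines whether $e\in\rn{E}$. With probability at least $1/2$, the sample contains no vertex of $e$. In that case the
  labeled sample is independent of the event $e\in\rn{E}$, and the learner errs with probability at least $1/2$.
\end{proof}

\begin{theorem}\label{thm:sharp}\leavevmode
  \begin{enumerate}
  \item Some class with two labels has $\epsilon_\cH(m)\to\tau_k$ and a non-trivial selection scheme with
    $\epsilon^\cS_m\to\tau_k$.
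  \item There is a constant $C_k$ such that for every large $t$, some class has $\DS_k(\cH)<t$ and
    $\epsilon_\cH(m)=\Omega(m^{-\gamma})$, where $\gamma\df C_k/t^{k-1}$. If a selection scheme for this class has
    $s_m+\ln h_m\leq s$ and $\epsilon^\cS_m\leq\epsilon$ for every $m$, then
    $s=\Omega(\epsilon^{2-1/\gamma}/\ln(1/\epsilon))$ as $\epsilon\to 0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  For (i), let $\cH$ consist of the indicator functions of all $k$-uniform hypergraphs on $[k]\times\NN$ whose edges are
  transversals. Adding or deleting the edge $K$ is a perfect matching on the hypergraphs inside a box. So $\theta_\cH\equiv 1$,
  and $\epsilon_\cH(m)\geq\tau_k$ by Lemma~\ref{lem:obstruction}. A one-bit header can say whether the empty or the complete
  $k$-partite hypergraph fits the sample better. This has error at most $\frac12(m/k)^k/\binom{m}{k}$, which tends to $\tau_k$.
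  Both limits now follow from Lemma~\ref{lem:translate}(i).

  For (ii), let $\beta\df 1/(4k\cdot k!\cdot(2k)^k)$ and $C_k\df 2k/\beta^k$, and let $t$ be large enough that $\gamma<1/2$.
  Consider the random $k$-uniform hypergraph on $n$ vertices with edge probability $n^{-\gamma}$. The probability that some
  $kt$ vertices span more than $(\beta t)^k$ edges is at most
  \[
    n^{kt}\cdot 2^{\binom{kt}{k}}\cdot n^{-\gamma(\beta t)^k}=O_{k,t}(n^{-kt}).
  \]
  So for every large $n$ there is a hypergraph with no such set and with $\Omega(n^{k-\gamma})$ edges. Let $G$ be the disjoint
  union of these hypergraphs. A set of at most $kt$ vertices, of which $u_n$ lie in the $n$th hypergraph, spans at most
  $\sum_n\min\{u_n,\beta t\}^k\leq k\beta t^k$ edges.

  Let $R(x)\df\{e\}$ if $x$ enumerates an edge $e$, let $R(v,\ldots,v)$ be the set of edges that contain $v$, and let
  $R(x)\df\varnothing$ otherwise. Lemma~\ref{lem:disclosure} gives $\epsilon_{\cH_R}(m)=\Omega(m^{-\gamma})$.

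  Consider a pseudo-box of side $t$ on a tuple $x$, and suppose that $M_K\neq\varnothing$. Then $R(x_K)\neq\varnothing$, so
  $x_K$ is constant or enumerates an edge. Moreover, each entry $v$ of $x_K$ occurs fewer than $2k$ times in $x$. Otherwise
  $(v,\ldots,v)=x_\alpha$ for some injective $\alpha$ disjoint from $K$, and the label of this tuple determines that of $x_K$.
  So the number of such $K$ is at most
  \[
    (2k)^k\cdot(kt+k!\cdot k\beta t^k)\leq t^k/2
  \]
  for large $t$, and $\DS_k(\cH_R)<t$. For the last assertion, choose $m=\Theta(\epsilon^{-1/\gamma})$ with
  $\epsilon_{\cH_R}(m)\geq 2\epsilon$. Lemma~\ref{lem:translate}(i) then gives $(s+1)\ln m\geq\epsilon^2m/(16k^2)$.
\end{proof}

\section{Loopless setting}

This section treats classes of labeled hypergraphs in the usual sense, where tuples with repeated entries carry no
information. Here the exponent of the learning curve can be bounded in terms of the arity alone.

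\begin{definition}[Loopless classes and rooted rules]\leavevmode
  \begin{enumerate}[label={\arabic*.}]
  \item The class $\cH$ is \emph{loopless} if there is a label $*$ such that $H(x)=*$ for every $H\in\cH$ and every
    non-injective $x\in X^k$.
  \item A \emph{rooted rule} of size $d\geq 1$ is a map $\Psi$ that takes a root $a\in X^{k-1}$, a tuple $s\in X^d$ and a
    labeling of $(a,s)$, and returns a function $X\to Y^{S_k}$. We require that, for every $H\in\cH$, every $a$ and every
    probability measure $\nu$ on $X$,
    \[
      \PP_{\rn{s}\sim\nu^d,\,\rn{v}\sim\nu}\bigl[\Psi(a,\rn{s},H^*(a,\rn{s}))(\rn{v})\neq H^*(a,\rn{v})\bigr]\leq 1/4.
    \]
  \end{enumerate}
\end{definition}

A rooted rule predicts one slice, but it may read all labels of $(a,s)$, including those outside that slice.

\begin{lemma}\label{lem:rooted}
  Every loopless $k$-PAC learnable class has a rooted rule.
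\end{lemma}

\begin{proof}
  Take a learner with expected loss at most $k^{-k}/8$ on samples of size $d$, and let
  $\mu\df(\nu+\delta_{a_1}+\cdots+\delta_{a_{k-1}})/k$. Draw $\rn{\omega}\in[k]^d$ uniformly, and replace $\rn{s}_l$ by
  $a_{\rn{\omega}_l}$ whenever $\rn{\omega}_l<k$. The result has law $\mu^d$. Its labels can be read from $H^*(a,\rn{s})$,
  because a tuple that uses a position of $a$ twice has label $*$. Since $\mu^k\geq k^{-k}\cdot\delta_a\otimes\nu$, the
  learner's prediction of $H^*(a,\rn{v})$ is wrong with probability at most $1/8$. A majority vote over $\rn{\omega}$ at most
  doubles this probability.
\end{proof}

To predict the label of a new tuple, we would like to use its first $k-1$ entries as a root. The labels that $\Psi$ needs are
then unknown, so we estimate them recursively and boost in spite of the errors.

\begin{lemma}\label{lem:recursion}
  If $\cH$ has a rooted rule of size $d$, then $\epsilon_\cH(m)=O_{k,d}\bigl(((\ln m)^2/m)^{1/(k-1)!}\bigr)$.
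\end{lemma}

\begin{proof}
  Implied constants depend only on $k$ and $d$. Let $n$ be large, $\lambda\df(\ln n)^2/n$ and $p\df\lceil 18\ln(2n)\rceil$. We
  use the following consequence of Chernoff's Inequality. Consider at most $n^{pd}$ events, each observed in at least $n/2$
  i.i.d.\ trials. With probability at least $1-1/n$, for all of these events, each of the probability and the observed
  frequency is at most twice the other plus $O(\lambda)$.

  For $0\leq j\leq k$ we construct a rule $\Phi_j$. It receives $v\in X^k$, an auxiliary tuple $z\in X^{2jn}$ and the labels
  $F^*(v_1,\ldots,v_{k-j},z)$, and it guesses $F^*(v)$. We call the last $j$ positions of $v$ \emph{hidden}. Fix $\mu$ and a
  realizable $F$, draw all points independently from $\mu$, and let $e_j$ be the probability that $\Phi_j$ errs. The rule
  $\Phi_0$ reads off the answer, so $e_0=0$. We will arrange that
  \begin{equation}\label{eq:recursion}
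    e_j=O\Bigl(\lambda+\sum_{i<j}e_i^{1/(k-i)}\Bigr)\qquad(1\leq j\leq k).
  \end{equation}
  By induction, this gives $e_j=O(\lambda^{1/(k-1)_{j-1}})$. The rule $\Phi_k$ only reads labels of $z$, so it yields a learner
  on $2kn$ points with expected loss at most $k!\cdot e_k$, as required.

  To define $\Phi_j$, write $v=(a,v_k)$ and $z=(s,s',z')$ with $s,s'\in X^n$. Every set of $k$ positions of $(a,s)$ or of
  $(a,s')$ has $i\leq j-1$ hidden positions. Move these to the end, and apply $\Phi_i$ with an initial segment of $z'$. This
  gives \emph{estimates} of all labels of $(a,s)$ and $(a,s')$. For each sequence $\sigma=(\sigma_1,\ldots,\sigma_p)$ of
  injections $[d]\to[n]$, let $g_\sigma$ be the pointwise majority vote of the $p$ functions that $\Psi$ returns on
  $(a,s_{\sigma_1}),\ldots,(a,s_{\sigma_p})$ with the estimated labels. (A default value is used where there is no majority.)
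  The rule $\Phi_j$ chooses $\sigma$ so that $g_\sigma(s'_l)$ differs from the estimate of $F^*(a,s'_l)$ for as few $l$ as
  possible, and outputs $g_\sigma(v_k)$.

  For the analysis, let $g^\circ_\sigma$ be defined like $g_\sigma$ but with the true labels, and let
  $\err(g)\df\mu(\{w\mid g(w)\neq F^*(a,w)\})$. For $I\subseteq[k-1]$, put $q_I\df k-\lvert I\rvert$, and let
  $\xi_I n^{q_I}$ be the number of $\beta\in([n])_{q_I}$ for which the estimate on $(a|_I,s_\beta)$ is wrong. If $I$ has $i$
  hidden positions, then $\EE[\xi_I]\leq e_i$ and $q_I\leq k-i$. So Jensen's Inequality gives
  $\EE[\xi_I^{1/q_I}]\leq e_i^{1/(k-i)}$. Hence, for
  \[
    u\df\Bigl\lceil 4d^2+2^{k+2}dn\sum_I\xi_I^{1/q_I}\Bigr\rceil,
  \]
  the quantity $\EE[u]/n$ is bounded by the right side of~\eqref{eq:recursion}.

  We claim that if $u\leq n$, then some $\sigma$ has $g_\sigma=g_\sigma^\circ$ and is wrong at $s_l$ for fewer than $u$ indices
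  $l$. Call an injection $\pi\colon[d]\to[n]$ \emph{clean} if all estimates on $(a,s_\pi)$ are right. Let $\nu$ be a
  distribution on $[n]$ with all weights at most $1/u$. A map drawn from $\nu^d$ fails to be a clean injection with probability
  at most
  \[
    \frac{d^2}{2u}+\sum_I\Bigl(\frac{dn}{u}\Bigr)^{q_I}\xi_I\leq\frac18+2^{k-1}\cdot 2^{-k-2}=\frac14.
  \]
  So for some clean injection, the output of $\Psi$ has $\nu$-error at most $(1/4)/(3/4)=1/3$. Consider the game in which one
  player picks a clean injection, the other picks a $u$-subset of $[n]$, and the payoff is the proportion of errors on that
  subset. Every mixed strategy of the second player induces a distribution $\nu$ as above. By the Minimax Theorem, some
  distribution on clean injections has expected payoff at most $1/3$ against every $u$-subset. Under it, fewer than $u$ indices
  have error probability above $1/3$. By Hoeffding's Inequality, the majority of $p$ independent draws is wrong at any given
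  other index with probability at most $e^{-p/18}\leq 1/(2n)$. The claim follows.

  For fixed $\sigma$, the function $g^\circ_\sigma$ depends only on $a$ and on at most $pd\leq n/2$ entries of $s$. The other
  entries are i.i.d.\ trials for $\err(g^\circ_\sigma)$. So the claim and the Chernoff bound above give
  \[
    \EE\bigl[\min_\sigma\err(g_\sigma)\bigr]=O(\EE[u]/n+\lambda),
  \]
  where for $u>n$ we simply use $\err\leq 1$.

  Finally, condition on $(a,s,z')$. The functions $g_\sigma$ are now fixed. The estimate of $F^*(a,s'_l)$ is $f(s'_l)$ for a
  fixed function $f$, and $\EE[\err(f)]=e_{j-1}$. Apply the Chernoff bound to the events $g_\sigma\neq f$ and the trials $s'$.
  By the triangle inequality, with probability at least $1-1/n$ the chosen function $g$ satisfies
  \[
    \err(g)=O\bigl(\min_\sigma\err(g_\sigma)+\err(f)+\lambda\bigr).
  \]
  Since $v_k$ is independent of $g$, we have $e_j=\EE[\err(g)]$, and~\eqref{eq:recursion} follows.
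\end{proof}

The roots taken in~\eqref{eq:recursion} cannot all be avoided. Let $g_k$ be the largest product of positive integers with sum
$k-1$. Thus $g_2=1$, $g_3=2$ and $g_k\geq 3^{\lfloor(k-1)/3\rfloor}$.

\begin{theorem}\label{thm:loopless}
  Every loopless $k$-PAC learnable class satisfies $\epsilon_\cH(m)=O\bigl(((\ln m)^2/m)^{1/(k-1)!}\bigr)$, and some loopless
  $k$-PAC learnable class satisfies $\epsilon_\cH(m)=\Omega(m^{-1/g_k})$. In particular, up to logarithmic factors, the slowest
  rate is $1/m$ for $k=2$ and $1/\sqrt{m}$ for $k=3$.
\end{theorem}

\begin{proof}
  The upper bound follows from Lemmas~\ref{lem:rooted} and~\ref{lem:recursion}.

  For the lower bound, let $p_1,\ldots,p_{r-1}$ be positive integers with sum $k-1$ and product $g_k$.
  Ma--Yuan--Zhang~\cite[Corollary~1.2]{MYZ18} proved that, for some $t$ and every large $n$, there is an $r$-uniform hypergraph
  with $n$ vertices and $\Omega(n^{r-1/g_k})$ edges that contains no complete $r$-partite hypergraph with parts of sizes
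  $p_1,\ldots,p_{r-1},t$. Let $G$ be the disjoint union of these hypergraphs. It contains no such subhypergraph either.

  A \emph{witness} is a sequence $(B,C_1,\ldots,C_i)$ of disjoint vertex sets with $0\leq i\leq r-1$, $\lvert B\rvert=r-i$ and
  $\lvert C_j\rvert=p_j$, such that $B\cup\{c_1,\ldots,c_i\}\in G$ for all $c_1\in C_1,\ldots,c_i\in C_i$. It has
  $r+\sum_{j\leq i}(p_j-1)\leq k$ vertices. We say that it \emph{discloses} the edges that contain $B$. For injective $x$, let
  $R(x)$ be the set of edges disclosed by witnesses formed by entries of $x$. For other $x$, let $R(x)\df\varnothing$. (When
  $k=3$, a triple discloses its own edges, and a path with two edges also discloses all edges at its middle vertex.) This is a
  disclosure rule and $\cH_R$ is loopless. By Lemma~\ref{lem:disclosure}, $\epsilon_{\cH_R}(m)=\Omega(m^{-1/g_k})$.

  To show that $\cH_R$ is learnable, by Lemma~\ref{lem:recursion} it suffices to give a rooted rule. For every ordering of
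  $(a,v)$, we predict the intersection of $R(a,v)$ with the union of the labels seen. Given $a$ and points $v_0,\ldots,v_d$,
  call an index $l$ \emph{new} if some edge of $R(a,v_l)$ lies in no $R(x)$ with $x$ formed from $a$ and the other points. If
  $l$ is not new, then our prediction at $v_l$ from the other points is right. We will bound the number of new indices
  independently of $d$. By exchangeability, the error probability is then at most $1/4$ for large $d$.

  If $l$ is new, then $(a,v_l)$ is injective and $v_l$ differs from all the other points. Choose a witness in $(a,v_l)$ that
  discloses an edge not otherwise disclosed. Its \emph{type} is obtained by replacing $v_l$ with a formal symbol. The number of
  types is bounded in terms of $k$. Suppose that more than $\max\{t,k\}$ new indices have the same type, and let $l$ be one of
  them, with witness $(B,C_1,\ldots,C_i)$.
  \begin{itemize}
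  \item If $v_l\notin B$, then the witness of another of these indices has the same set $B$ and avoids $v_l$. This contradicts
    the choice of the witness.
  \item If $B=\{v_l\}$, then $C_1,\ldots,C_{r-1}$ and the points of $t$ of these indices form a forbidden complete
    $r$-partite hypergraph.
  \item Otherwise, let $C_{i+1}$ consist of the points of $p_{i+1}$ of these indices other than $l$. Then
    $(B\setminus\{v_l\},C_1,\ldots,C_{i+1})$ is a witness that discloses all edges containing $B$. Its vertices extend to an
    injective $k$-tuple formed from $a$ and the points other than $v_l$. This again contradicts the choice of the witness.
  \end{itemize}
  So each type has at most $\max\{t,k\}$ new indices, which completes the proof.
\end{proof}

\section{Discussion and final remarks}

We end with the limits of these results.

\subsection{What about exact compression?}

Theorem~\ref{thm:main} produces approximate compression schemes, whereas classical boosting produces exact schemes of
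polylogarithmic size. No argument can achieve the latter here. By Lemma~\ref{lem:translate}(i), an exact scheme satisfies
$\cost_m+\ln m\geq m\cdot\epsilon_\cH(m)^2/(16k^2)$. For the learnable classes of Theorem~\ref{thm:sharp}(ii), its cost is
therefore $\Omega(m^{1-2\gamma})$, and $\gamma$ can be arbitrarily small.

\subsection{What remains open?}

For loopless classes, we determine the optimal exponent only when $k\leq 3$. For $k=4$ it lies between $3$ and $6$, and we do
not know whether it is $2^{O(k)}$ in general. Next, an unlearnable class has pseudo-boxes of every side with density
arbitrarily close to $1$. We do not know whether density exactly $1$ can be attained, as it can for $k=1$ by~\cite{BCD22}.
Finally, our learners are improper and are obtained by minimax and compactness. We make no claim about their efficiency, or
about their measurability over uncountable spaces.

\begin{thebibliography}{KLMZ17}
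\small
\bibitem[Ald81]{Ald81} D.~J. Aldous. Representations for partially exchangeable arrays of random variables.
  \emph{J. Multivariate Anal.} 11, 1981.
\bibitem[BCD$^+$22]{BCD22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran and A.~Yehudayoff. A characterization of multiclass
  learnability. \emph{FOCS}, 2022. arXiv:2203.01550.
\bibitem[CM24]{CM24} L.~N. Coregliano and M.~Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.
\bibitem[CM25]{CM25} L.~N. Coregliano and M.~Malliaris. A packing lemma for VCN$_k$-dimension and learning high-dimensional
  data. arXiv:2505.15688, 2025.
\bibitem[CO26]{CO26} L.~N. Coregliano and W.~Opich. High-arity sample compression. arXiv:2605.12465, 2026.
\bibitem[DMY16]{DMY16} O.~David, S.~Moran and A.~Yehudayoff. On statistical learning via the lens of compression.
  arXiv:1610.03592, 2016.
\bibitem[DS14]{DS14} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
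\bibitem[DSBS15]{DSBS15} A.~Daniely, S.~Sabato, S.~Ben-David and S.~Shalev-Shwartz. Multiclass learnability and the ERM
  principle. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem[DTV21]{DTV21} P.~Dodos, K.~Tyros and P.~Valettas. Decompositions of finite high-dimensional random arrays.
  arXiv:2102.11102, 2021.
\bibitem[Erd64]{Erd64} P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2, 1964.
\bibitem[Fre95]{Fre95} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inform. and Comput.} 121, 1995.
\bibitem[HLW94]{HLW94} D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points.
  \emph{Inform. and Comput.} 115, 1994.
\bibitem[Imp95]{Imp95} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
\bibitem[KLMZ17]{KLMZ17} D.~M. Kane, S.~Lovett, S.~Moran and J.~Zhang. Active classification with comparison queries.
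  \emph{FOCS}, 2017.
\bibitem[LM19]{LM19} R.~Livni and Y.~Mansour. Graph-based discriminators: sample complexity and expressiveness.
  \emph{NeurIPS}, 2019.
\bibitem[Mon08]{Mon08} A.~Montanari. Estimating random variables from random sparse observations.
  \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem[MYZ18]{MYZ18} J.~Ma, X.~Yuan and M.~Zhang. Some extremal results on complete degenerate hypergraphs.
  \emph{J. Combin. Theory Ser. A} 154, 2018. arXiv:1612.01363.
\bibitem[Pab26]{Pab26} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies.
  \emph{SODA}, 2012.
\bibitem[Sch90]{Sch90} R.~E. Schapire. The strength of weak learnability. \emph{Mach. Learn.} 5, 1990.
\end{thebibliography}

\end{document}
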